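\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}
\theoremstyle{change}
\newtheorem{theorem}{Theorem:}[section]
\newtheorem{proposition}[theorem]{Proposition:}
\newtheorem{lemma}[theorem]{Lemma:}
{\theorembodyfont{\rmfamily}
\newtheorem{remark}[theorem]{Remark:}
}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\aff}{\mathfrak{aff}(\mathbb{R})}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mat}[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}

\begin{document}

\title{A short proof, with corrections, of the characterization of controllability
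for unrestricted linear systems on nonnilpotent, solvable three-dimensional Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Ayala--Da Silva characterization of controllability
for linear systems with unrestricted controls on connected, nonnilpotent, solvable
three-dimensional Lie groups. A separation argument in the plane shows that, under
the Lie algebra rank condition, there are exactly three obstructions to
controllability. Three items of the characterization, as printed in its arXiv
version, need a correction. We give counterexamples to them and prove the corrected
statements along with all the other items.
\end{abstract}

\section{Introduction}

A control system on a Lie group is linear when its drift generates automorphisms
and its control vectors are invariant. These systems were introduced by Markus
\cite{Markus} and by Ayala and Tirao \cite{AyTi}. By a theorem of Jouan
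\cite{Jouan}, they and their projections to homogeneous spaces model the transitive
control-affine systems whose vector fields are complete and generate a
finite-dimensional Lie algebra.

Their controllability is tied to the derivation $\D$ associated with the drift. On
a solvable group, Da Silva \cite{DS} proved controllability when the reachable set
from the identity is open and the spectrum of $\D$ lies on the imaginary axis; the
openness hypothesis was recently weakened in \cite{DS26}. Dath and Jouan
\cite{DaJo} settled the nonabelian two-dimensional group. Ayala and Da Silva
\cite[Theorems 4.1 and 4.6]{AD} then treated unrestricted controls on all
nonnilpotent, solvable three-dimensional groups. Their proof goes group by group.
It uses the results of \cite{AyTi,DS,DaJo}, three families of homogeneous spaces,
and controllability theorems for bilinear and affine systems. We know of no other
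proof. The later papers \cite{ADR,DGR} on these groups study the control sets of
systems with bounded controls.

In this paper we obtain the characterization without any of those tools. In
suitable coordinates $(t,v)\in\R\times\R^2$, the variable $t$ can be moved
arbitrarily fast, so it acts as a control for a linear equation in $v$. The closure
of the reachable set of that equation is convex. If it is not the whole plane, a
separating line gives one integral inequality, from which three obstructions can be
read off (Theorem \ref{criterion}). The list of controllable systems then follows
by inspecting $2\times2$ matrices. The only result of control theory that we quote
is Krener's accessibility theorem.

The statements in \cite{AD} cannot all be proved as printed. Item 4 of Theorem 4.1
and item 4 of Theorem 4.6 omit some controllable systems on the group $R_{3,1}$,
and item 1 of Theorem 4.6 includes some noncontrollable ones. Theorems \ref{one}
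and \ref{two} below have the same hypotheses as the originals, correct these three
items, and agree with all the others. Counterexamples are in Remarks \ref{rem1} and
\ref{rem2}. Our numbering and comments refer to the arXiv version of \cite{AD}; we
have not compared it with the journal version.

The ingredients have earlier sources. The coordinates come from \cite{AD}, as do
versions of the invariant regions in Proposition \ref{necessity} and of the limit
used for the group $R_2$; we prove all of them here. Enlarging a system by fast
motions is a standard technique \cite[Chapter 3]{Jurd}. Convexity and separation
are the classical tools for Euclidean linear systems with constrained controls, see
\cite{LM,Brammer,BC}. What we add is the observation that these tools decide the
problem on all the groups at once, and the resulting criterion.

Section 2 recalls the definitions. Section 3 describes the groups, writes the
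system in coordinates and proves the separation lemma. Section 4 proves the
criterion and applies it when the control vectors generate a subalgebra of
dimension one or two.

\section{Preliminaries}

\subsection{Notations}

Lie groups are connected, $e$ is the identity element, and the Lie algebra $\fg$ of
$G$ consists of the left-invariant vector fields. Linear forms on $\R^2$ are
written as row vectors, and $e_1,e_2$ is the canonical basis. A \emph{left
eigenvector} of a matrix $B$ is a real row vector $p\neq0$ with $pB\in\R p$. We put
$x^+=\max\{x,0\}$. Time is denoted by $s$.

\subsection{Linear vector fields and linear control systems}

A vector field $\X$ on $G$ is \emph{linear} if its flow consists of automorphisms.
Then $\X(e)=0$, and $\D Y=[Y,\X]$ defines a derivation of $\fg$. We write $\fg^0$
for the sum of the real generalized eigenspaces of $\D$ whose eigenvalues have zero
real part.

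Let $\Delta$ be a proper nonzero subalgebra of $\fg$ with basis $Y^1,\dots,Y^m$.
The \emph{linear control system} $\Sigma(\X,\Delta)$ is
\[
\dot g=\X(g)+\sum_{j=1}^m u_jY^j(g),\qquad (u_1,\dots,u_m)\in\R^m .
\]
When $\dim G=3$ we have $\dim\Delta\le2$, so any vectors that generate $\Delta$
also span it. The controls may be taken in any class of locally bounded measurable
functions that contains the piecewise constant ones and is closed under
concatenation.

Let $\AC(g)$ be the set of points reachable from $g$, and $\AC^*(g)$ the set of
points from which $g$ is reachable. Put $\AC=\AC(e)$ and $\AC^*=\AC^*(e)$. Note
that $\AC^*(g)$ is the reachable set from $g$ of $\Sigma(-\X,\Delta)$. The system
is \emph{controllable} if $\AC(g)=G$ for every $g$. It satisfies the \emph{Lie
algebra rank condition} (LARC) if no proper $\D$-invariant subalgebra contains
$\Delta$.

Krener's theorem \cite{Krener} states the following: if the Lie algebra generated
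by a family of smooth vector fields spans every tangent space, then the set reached
from any point by concatenating forward integral curves of the family has nonempty
interior. We use it through a well-known consequence.

\begin{lemma}\label{dense}
If $\Sigma(\X,\Delta)$ satisfies the LARC and both $\AC$ and $\AC^*$ are dense,
then it is controllable.
\end{lemma}

\begin{proof}
The left-invariant fields in the Lie algebra generated by $\X+\Delta$ form a
$\D$-invariant subalgebra containing $\Delta$, hence all of $\fg$. So $\AC(g)$ and
$\AC^*(h)$ have nonempty interior for all $g,h\in G$. The first set therefore meets
$\AC^*$ and the second meets $\AC$. Thus $g$ can be steered to $e$, and $e$ to $h$.
\end{proof}

\section{Three-dimensional solvable Lie groups}

From now on $G$ is nonnilpotent, solvable and three-dimensional. By the
classification in \cite[Chapter 7]{OV}, $\fg=\R\times_\theta\R^2$, where $\R^2$ is
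an abelian ideal, $[(1,0),(0,v)]=(0,\theta v)$, and $\theta$ is one of the matrices
below. The last row lists the matrices $A$ that commute with $\theta$.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|ccccc}
\fg & \mathfrak r_2 & \mathfrak r_3 & \mathfrak r_{3,\lambda}\ (0<|\lambda|\le1)
& \mathfrak r'_{3,\lambda}\ (\lambda\neq0) & \mathfrak e\\ \hline
\theta & \mat0001 & \mat1101 & \mat100\lambda & \mat{\lambda}{-1}{1}{\lambda}
& \mat{0}{-1}{1}{0}\\
G & \widetilde{R_2},\,R_2 & R_3 & R_{3,\lambda} & R'_{3,\lambda}
& \widetilde E,\,E_n\\
A & \mat a00b & \mat ab0a & \mat a00b,\text{ any if }\lambda=1
& \mat{a}{-b}{b}{a} & \mat{a}{-b}{b}{a}
\end{array}
\]
Put
\[
\rho_t=\rme^{t\theta},\qquad \Lambda_t=\int_0^t\rho_r\,dr .
\]
The simply connected group is $\widetilde G=\R\times\R^2$ with product
$(t,v)(t',v')=(t+t',v+\rho_tv')$. The left-invariant field given by $(u,w)\in\fg$
is $(u,\rho_tw)$. The center of $\widetilde G$ is
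$\{(t,v):\rho_t=1,\ \theta v=0\}$. Hence the only groups that are not simply
connected are $E_n$, where $t$ is taken modulo $2\pi n$, and $R_2$, where (after
rescaling $e_1$) $v$ is taken modulo $2\pi e_1$. We write $\aff$ for the nonabelian
two-dimensional Lie algebra.

\subsection{The system in coordinates}

A derivation of a real solvable Lie algebra takes its values in the nilradical
\cite[Chapter III]{Jac}, which here is $\R^2$. So the LARC, which we now assume,
forces $\Delta$ to contain an element $(1,v_0)$. This element acts on $\R^2$ by the
same matrix $\theta$, so we may choose the splitting of $\fg$ to have
$(1,0)\in\Delta$. Then
\[
\Delta=\R\times W,\qquad \D(u,w)=(0,u\xi+Aw).
\]
Here $W=\Delta\cap\R^2$ is zero or a $\theta$-invariant line, $\xi\in\R^2$, and
$A=\D|_{\R^2}$ is the map called $\D^*$ in \cite{AD}. Applying $\D$ to
$[(1,0),(0,w)]$ gives $A\theta=\theta A$.

\begin{proposition}\label{coordinates}
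The lift of $\Sigma(\X,\Delta)$ to $\widetilde G$ is
\begin{equation}\label{system}
\dot t=u,\qquad \dot v=Av+\Lambda_t\xi+\rho_tw,\qquad (u,w)\in\R\times W .
\end{equation}
If $G=R_2$, then $Ae_1=0$.
\end{proposition}

\begin{proof}
Let $Z(t,v)=(0,Av+\Lambda_t\xi)$. For a left-invariant field $Y=(u,\rho_tw)$ we get
$[Y,Z]=(0,\rho_t(u\xi+Aw))=\D Y$. So the difference between $Z$ and the lift of
$\X$ commutes with all left-invariant fields, and is therefore right-invariant. It
vanishes at the identity, hence everywhere. If $G=R_2$, the lift also vanishes at
$(0,2\pi e_1)$, which gives $Ae_1=0$.
\end{proof}

The $\D$-invariant subalgebras containing $\Delta$ are the spaces $\R\times U$,
where $U$ contains $W$ and $\xi$ and is invariant under $A$ and $\theta$. The LARC
says that $U=\R^2$ is the only such subspace. Testing $U=\ker q$ gives, for any row
vector $q\neq0$ and real $\alpha,\mu$,
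\begin{equation}\label{larc}
qW=0,\ \ qA=\alpha q,\ \ q\theta=\mu q\quad\Longrightarrow\quad
q\xi\neq0\ \text{ and }\ q\Lambda_t\xi=q\xi\int_0^t\rme^{\mu r}dr .
\end{equation}

\subsection{A convex set in the plane}

Let $C=\{\Lambda_t\xi+w:\ t\in\R,\ w\in W\}$, and note that $0\in C$. Let $K$ be
the closure of the set of vectors
\[
I(c)=\int_0^\infty\rme^{sA}c(s)\,ds,
\]
where $c:[0,\infty)\to C$ runs over the step functions with bounded support.

\begin{lemma}\label{separation}
With this notation:
\begin{itemize}
\item[1.] The image of $\R\times K$ in $G$ is contained in $\cl(\AC)$.
\item[2.] If $K\neq\R^2$, there are a row vector $p\neq0$ and a constant $M$ such
that $p\,\rme^{sA}W=0$ for all $s\ge0$ and
\begin{equation}\label{key}
\int_0^\infty\bigl(p\,\rme^{sA}\Lambda_t\xi\bigr)^+ds\le M
\qquad\text{for all }t\in\R .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
1. It suffices to treat $G=\widetilde G$. By continuous dependence on the initial
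point, no trajectory leaves $\cl(\AC)$. Starting at $(t,v)$, apply
$u=r/\varepsilon$ and $w=0$ for a time $\varepsilon$. As $\varepsilon\to0$ the
endpoint tends to $(t+r,v)$, because $\dot v$ stays bounded. Hence
$\cl(\AC)=\R\times S$ for a closed set $S$ containing $0$. Taking $u=0$ in
\eqref{system}, and using $\rho_tW=W$, we see that $S$ is forward invariant under
$\dot v=Av+c$ for every $c\in C$. By variation of constants $S$ contains every
$I(c)$, so $K\subset S$.

2. Given step functions $c',c''$, let $c_n(s)$ be $c'(s)$ when $\lfloor ns\rfloor$
is even and $c''(s)$ when it is odd. The integrands are piecewise continuous, so
$I(c_n)\to\frac12(I(c')+I(c''))$. Thus the closed set $K$ is convex. If
$K\neq\R^2$, it lies in a half-plane $\{v:pv\le M\}$ with $p\ne0$.

Fix $z\in C$ and $T>0$. Put $c(s)=z$ if $s\le T$ and $p\,\rme^{sA}z>0$, and
$c(s)=0$ otherwise. This is a step function, since $s\mapsto p\,\rme^{sA}z$ is
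analytic. Letting $T\to\infty$ in $pI(c)\le M$ gives
$\int_0^\infty(p\,\rme^{sA}z)^+ds\le M$. For $z=\Lambda_t\xi$ this is \eqref{key}.
Applied to all real multiples of $w\in W$, it gives $p\,\rme^{sA}w=0$.
\end{proof}

\section{Controllability}

The following criterion covers all the groups and both values of $\dim\Delta$. Its
two directions are proved in the next two propositions.

\begin{theorem}\label{criterion}
Let $\Sigma(\X,\Delta)$ satisfy the LARC on a nonnilpotent, solvable
three-dimensional Lie group $G$. It is controllable if and only if none of the
following holds:
\begin{itemize}
\item[(a)] there is a row vector $p\neq0$ with $pW=0$, $pA=\alpha p$ and
$p\theta=\mu p$, where $\alpha$ and $\mu$ are nonzero real numbers;
\item[(b)] $\fg=\mathfrak e$ and $\tr A\neq0$;
\item[(c)] $W=0$, $A=0$, and $G$ is neither $R_2$ nor one of the groups
$R'_{3,\lambda}$.
\end{itemize}
\end{theorem}

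\subsection{Proof of the criterion}

\begin{proposition}\label{necessity}
Under the LARC, each of (a), (b), (c) prevents controllability.
\end{proposition}

\begin{proof}
(a) By \eqref{larc} we can scale $p$ so that $p\xi=\mu$. Then $y=pv-1/\alpha$
satisfies $\dot y=\alpha y+\rme^{\mu t}$. So $\rme^{-\alpha s}y$ increases, and no
trajectory leaves $\{y>0\}$.

(b) Here $W=0$, $|\Lambda_t\xi|\le2|\xi|$, and $\langle Av,v\rangle=a|v|^2$ with
$a\neq0$. So $\langle\dot v,v\rangle$ has the sign of $a$ whenever
$|v|>2|\xi|/|a|$. A large circle centered at the origin can thus be crossed in only
one direction.

(c) Take $p\neq0$ with $p\xi=0$. The function $p\,\rme^{t\theta}\xi$ vanishes at
$t=0$. By the form of $\theta$, it is a constant multiple of
$\rme^{\mu_1t}-\rme^{\mu_2t}$ with $\mu_1,\mu_2$ real, of $t\rme^{t}$, or of
$\sin t$. In each case its integral from $0$ to $t$, which is $p\Lambda_t\xi$, does
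not change sign on $\R$. Replacing $p$ by $-p$ if needed, we get
$p\dot v=p\Lambda_t\xi\ge0$ along all trajectories.

The functions used depend only on $v$, so they are defined on $E_n$ as well. On
$R_2$ only (a) can occur, and then $pe_1=\mu^{-1}p\theta e_1=0$, so $y$ is defined
on $R_2$.
\end{proof}

\begin{proposition}\label{sufficiency}
Under the LARC, if none of (a), (b), (c) holds, then the system is controllable.
\end{proposition}

\begin{proof}
The hypotheses do not change when $\X$ is replaced by $-\X$. By Lemma \ref{dense}
it is therefore enough to show that $\AC$ is dense.

Suppose first that $G=R_2$, $W=0$ and $A=0$. The LARC gives $\xi_1\xi_2\neq0$. The
set $K$ is a closed convex cone containing
$\pm\xi=\lim_{t\to0^\pm}\Lambda_t\xi/|t|$ and
$\Lambda_1\xi=(\xi_1,(\rme-1)\xi_2)$. So it contains a half-plane bounded by
$\R\xi$. As $\xi_2\ne0$, we get $K+2\pi\mathbb Ze_1=\R^2$, and $\AC$ is dense by
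Lemma \ref{separation}.

In all other cases we show that $K=\R^2$, which again suffices. Assume not, and
take $p$ as in Lemma \ref{separation}. In particular $pW=pAW=0$.

\medskip\noindent
$\bullet$ {\bf $A$ or $\theta$ has nonreal eigenvalues.}
Since they commute, we can identify $\R^2$ with $\mathbb C$ so that $A$ and
$\theta$ are the multiplications by numbers $\alpha$ and $\mu\neq0$, not both real.
If $W$ were a line, it would equal $\ker p$ and be invariant under both maps, which
is impossible. So $W=0$, and $\xi\neq0$ by the LARC. Hence
\[
p\,\rme^{sA}\Lambda_t\xi=\re\bigl(\kappa\,\rme^{\alpha s}(\rme^{\mu t}-1)\bigr)
\qquad\text{for some }\kappa\in\mathbb C\setminus\{0\}.
\]

Let $\re\mu\neq0$. As $\alpha$ or $\mu$ is nonreal, there are $s_0>0$ and $t_0$
with $\re(\kappa\,\rme^{\alpha s_0+\mu t_0})>0$. Choose $\tau\in\R$ such that
$\rme^{\mu\tau}$ is real and greater than $1$. For $t=t_0+n\tau$ and $n\to\infty$,
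the integrand in \eqref{key} tends to $+\infty$ uniformly near $s_0$, a
contradiction.

Let $\re\mu=0$. Then $\fg=\mathfrak e$ and $\mu=\pm i$. Since (b) and (c) fail,
$\alpha$ is purely imaginary and nonzero. For $t=\pi$ the integrand in \eqref{key}
is the positive part of a nonzero sinusoid. The integral diverges, a contradiction.

\medskip\noindent
$\bullet$ {\bf $A$ and $\theta$ have only real eigenvalues.}
We first note that
\begin{equation}\label{singular}
\text{if }W=0,\text{ then }A\text{ is singular and nonzero.}
\end{equation}
Indeed, $\theta$ has a nonzero eigenvalue. The corresponding left eigenspace is
$A$-invariant, so it contains a left eigenvector of $A$, whose eigenvalue is zero
because (a) fails. Also $A\neq0$, because (c) fails and the exceptional case on
$R_2$ has been treated.

By the Jordan form of $A$,
\[
p\,\rme^{sA}=s^k\rme^{\alpha s}\bigl(q+o(1)\bigr)\qquad\text{as }s\to\infty,
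\]
where $k\in\{0,1\}$, $q\neq0$ and $qA=\alpha q$. From $p\,\rme^{sA}W=0$ we get
$qW=0$. The space $\{q':q'W=0,\ q'A=\alpha q'\}$ is $\theta$-invariant. It is a
line: this is clear if $W\neq0$, and if $W=0$ then $A$ is not scalar by
\eqref{singular}. Hence $q\theta=\mu q$ for some real $\mu$. By \eqref{larc},
$q\Lambda_t\xi>0$ for some $t$, so \eqref{key} forces $\alpha<0$.

If $p$ and $pA$ were independent, we would have $W=0$, and $\alpha$ would be the
largest eigenvalue of the $2\times2$ matrix $A$. Then $A$ would be invertible,
contrary to \eqref{singular}. So $p$ is a left eigenvector of $A$, that is, $p=q$.
Now \eqref{key} gives $q\Lambda_t\xi\le|\alpha|M$ for all $t$. By \eqref{larc} this
excludes $\mu=0$. Thus (a) holds, a contradiction.
\end{proof}

It remains to express Theorem \ref{criterion} group by group, with $a,b$ as in the
table of Section 3. The eigenvalues of $\D$ are $0$ and those of $A$. So $\fg^0$ is
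spanned by one vector $(1,v_0)$ and the generalized eigenspaces of $A$ whose
eigenvalues have zero real part. In particular:
\begin{itemize}
\item on $\mathfrak r_3$ and $\mathfrak e$, we have $\fg=\fg^0$ if and only if
$a=0$;
\item on $\mathfrak r_2$, the algebra $\fg^0$ is abelian if $b\neq0$, is isomorphic
to $\aff$ if $b=0\neq a$, and equals $\fg$ if $a=b=0$.
\end{itemize}

\subsection{The one-dimensional case}

\begin{theorem}\label{one}
Let $\Sigma(\X,\Delta)$ satisfy the LARC on a nonnilpotent, solvable
three-dimensional Lie group $G$, with $\dim\Delta=1$, and let $A=\D|_{\R^2}$.
\begin{itemize}
\item[1.] On $R_2$ it is controllable if and only if $\fg=\fg^0$. The case
$\fg^0\simeq\aff$ does not occur on this group.
\item[2.] On $\widetilde{R_2}$ it is controllable if and only if $\fg^0\simeq\aff$.
\item[3.] On $E_n$, $\widetilde E$ and $R_3$ it is controllable if and only if
$\fg=\fg^0$ and $A\neq0$.
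\item[4.] On $R_{3,\lambda}$ it is controllable if and only if $\lambda=1$ and $A$
either has nonreal eigenvalues or is nilpotent and nonzero.
\item[5.] On $R'_{3,\lambda}$ it is controllable.
\end{itemize}
\end{theorem}

\begin{proof}
Here $W=0$. On $\mathfrak r_2$, condition (a) means $b\neq0$. Condition (c)
excludes $a=b=0$ on $\widetilde{R_2}$ but not on $R_2$, where $a=0$ always holds by
Proposition \ref{coordinates}. This gives items 1 and 2.

On $\mathfrak e$ and $\mathfrak r'_{3,\lambda}$, condition (a) is impossible. This
gives item 5. On $\mathfrak e$, conditions (b) and (c) both fail exactly when $a=0$
and $A\neq0$, as in item 3.

On $\mathfrak r_3$ and $\mathfrak r_{3,\lambda}$, the eigenvalues of $\theta$ are
real and nonzero, and every real left eigenspace of $A$ contains a left eigenvector
of $\theta$. So (a) and (c) both fail exactly when $A\neq0$ and $A$ has no nonzero
real eigenvalue. With the table, this gives item 4 and the rest of item 3.
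\end{proof}

\begin{remark}\label{rem1}
Theorem \ref{one} differs from \cite[Theorem 4.1]{AD} only by the nilpotent case in
item 4. For an example on $R_{3,1}$, take $A=\mat0100$ and $\xi=e_2$:
\[
\dot t=u,\qquad \dot x=y,\qquad \dot y=\rme^t-1 .
\]
This system is controllable although $A$ has only real eigenvalues. Theorem 2.3 and
Remark 2.4 of \cite{AD} confirm this independently, since $\D$ is nilpotent and
$(1,0)$, $\D(1,0)$, $\D^2(1,0)$ span $\fg$.
\end{remark}

\subsection{The two-dimensional case}

\begin{theorem}\label{two}
Let $\Sigma(\X,\Delta)$ satisfy the LARC on a nonnilpotent, solvable
three-dimensional Lie group $G$, with $\dim\Delta=2$, and let $A=\D|_{\R^2}$ and
$W=\Delta\cap\R^2$.
\begin{itemize}
\item[1.] On $R_2$ and $\widetilde{R_2}$ it is controllable if and only if
$\Delta\simeq\aff$ or $\fg^0$ is nonabelian.
\item[2.] On $E_n$, $\widetilde E$ and $R'_{3,\lambda}$ there is no such system, so
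controllability holds vacuously.
\item[3.] On $R_3$ it is controllable if and only if $\fg=\fg^0$.
\item[4.] On $R_{3,\lambda}$ it is controllable if and only if
$\ker A\not\subset\Delta$, or $A$ is nilpotent, or $AW\not\subset W$. For
$\lambda\neq1$ this is equivalent to $\ker A\not\subset\Delta$.
\end{itemize}
\end{theorem}

\begin{proof}
Now $W$ is a $\theta$-invariant line, which proves item 2. In the other items only
(a) can occur. It says that $AW\subset W$ and that $A$ and $\theta$ both induce
nonzero maps on $\R^2/W$.

On $\mathfrak r_2$ there are two choices of $W$. If $W=\R e_2$, then
$\Delta\simeq\aff$ and $\theta$ induces zero, so (a) fails. If $W=\R e_1$, then
$\Delta$ is abelian and (a) means $b\neq0$. This is item 1. On $\mathfrak r_3$ we
have $W=\R e_1$, and (a) means $a\neq0$. This is item 3.

On $\mathfrak r_{3,\lambda}$ the matrix $\theta$ is invertible. When $AW\subset W$,
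the map induced by $A$ on $\R^2/W$ is zero exactly when $A$ is nilpotent or
$\ker A\not\subset W$. This gives the first assertion of item 4. If $\lambda\neq1$,
then $W$ is an axis and $A$ is diagonal. So $AW\subset W$, and $A$ is nilpotent
only if $\ker A=\R^2$.
\end{proof}

\begin{remark}\label{rem2}
Theorem \ref{two} differs from \cite[Theorem 4.6]{AD} in two places.

Item 1 there asserts controllability whenever $\dim\fg^0>1$. This fails exactly
when $\Delta$ and $\fg^0$ are both abelian of dimension two. For instance,
$A=\diag(0,1)$, $\xi=e_2$ and $W=\R e_1$ give
\[
\dot t=u_1,\qquad \dot x=u_2,\qquad \dot y=y+\rme^t-1 .
\]
The LARC holds and $\dim\fg^0=2$, but no trajectory leaves $\{y>1\}$.

Item 4 there requires $\ker A\not\subset\Delta$ or nonreal eigenvalues, which is
too restrictive when $\lambda=1$. Take $A=\diag(1,2)$, $\xi=0$ and
$W=\R(e_1+e_2)$. Neither requirement is met. Yet, with $\rme^tu_2$ as the second
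control, the system is a Euclidean linear system satisfying Kalman's rank
condition. Another example is obtained by adding the control vector $(0,e_1)$ to
the system of Remark \ref{rem1}.
\end{remark}

\end{document}
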